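# ON THE OPTIMALITY OF DAMPING SEQUENCES AMONG METHODS WITHOUT FUNCTION VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Vaserstein's model of convex minimization, each step supplies a segment on which a line search would multiply the error by at most $\theta<1$. He found the best damping sequence for each $\theta$. Here damping sequences are compared with all methods which stay in the convex hull of the supplied points and never evaluate the function. Memory, averaging and randomization are allowed. The criterion is the worst expected error of the last iterate, with no bound on the dimension. For known $\theta$, no such method improves on Vaserstein's bound. Moreover, for each $\varepsilon>0$, every $T$-step method is matched by one non-increasing damping sequence of length $T$, for all $\theta$ at once, within the factor $1+\varepsilon+C_\varepsilon(1-\theta)$. The least factor lost by not knowing $\theta$ is asymptotic to $(\ln T)/(2e)$. If every iterate counts, it is $(2/(3e))^{2/3}t^{1/3}$, in the sense of the upper limit.

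## 1. Blind methods

Let $0\le\theta<1$. Throughout, $\gamma:=1-\theta$, and $f(Y)$ is the infimum of a function $f$ on a set $Y$.

A *$\theta$-problem* consists of a convex set $X$ in a real vector space $L$, a convex function $f:X\to[0,1]$ with $f(X)=0$, a starting point $y_0\in X$, and a direction rule. The rule assigns to every finite sequence $x_0,\dots,x_{t-1}$ in $X$ a point $y_t\in X$ such that

$$f([x_{t-1},y_t])\le\theta f(x_{t-1}).\tag{1}$$

This is the model of Vaserstein [6], with $X$ convex and $f$ normalized. He studied the procedure

$$x_0=y_0,\qquad x_t=(1-\alpha_t)x_{t-1}+\alpha_ty_t,$$

where the *damping sequence* $\alpha_t\in[0,1]$ is fixed in advance. We use two of his results. By [6, Theorem 1], $f(x_t)\le d_t=d_t(\theta)$, where

$$d_0=1,\qquad d_t=\max\big((1-\gamma\alpha_t)d_{t-1},\ \theta(1-\alpha_t)d_{t-1}+\alpha_t\big).\tag{2}$$

By [6, Theorem 3] and its proof, the least possible value $D_t=D_t(\theta)$ of $d_t$ is attained by the sequence $A_t\in(0,1/2]$ determined by

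$$D_0=1,\qquad D_t=(1-\gamma A_t)D_{t-1}=\theta(1-A_t)D_{t-1}+A_t.\tag{3}$$

This optimum is taken over procedures which remember only one point, and the sequence $\{A_t\}$ depends on $\theta$. We ask whether a richer procedure can lower the error, or can do without $\theta$.

A *blind method* chooses each $x_t$ in the convex hull of $y_0,\dots,y_t$. It may use $L$, $X$, these points and random numbers in any measurable way, but it has no other access to $f$. For instance, it may average its iterates, restart, or run several damping sequences and mix the results. Its guarantee is

$$\Delta_t(\theta):=\sup\mathbb E f(x_t),$$

where the supremum is over all $\theta$-problems, in all dimensions. For a damping sequence $\Delta_t=d_t$ (see the example in Section 4).

We show that $\Delta_T(\theta)\ge D_T(\theta)$ always (Theorem 1). The main result, Theorem 2, concerns the whole function $\theta\mapsto\Delta_T(\theta)$. Up to a factor $1+\varepsilon$ in the errors, the number of steps needed to meet prescribed errors for all $\theta$ near $1$ is the area of an explicit plane region, and a damping sequence achieves it. Theorems 3 and 4 give the sharp asymptotic cost of not knowing $\theta$, when the number of steps is known and when it is not.

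We know of no work on this model after [6]. The closest results concern other oracles. In stochastic approximation, averaging gives the asymptotically best error without knowledge of the curvature (Polyak and Juditsky [5]). Theorems 2 and 3 show that no such device exists here. For stochastic least squares, Ge et al. [3] proved that geometrically decreasing steps lose only a logarithmic factor, and that no schedule keeps all iterates nearly optimal. The geometric sequence in Theorem 3 follows that idea. Their lower bounds are for step-size schedules, while ours cover all blind methods and have sharp constants. See also Wirth, Peña and Pokutta [8] for a parameter-free damping sequence in the Frank–Wolfe method, and Carmon and Hinder [1] for the cost of unknown parameters in stochastic optimization.

Our examples are suprema of linear functions in general position, as in [4], chosen at random, as in [9]. Reading averaging coefficients as probabilities is familiar from fixed point iterations [2].

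## 2. Convergence when $\theta$ is known

All our lower bounds for blind methods use the same $L$, $X$ and direction rule. Only $f$ varies.

A *history* of length $t\ge0$ is a sequence $\nu=(p_1,\dots,p_t)$, where $p_s$ is a probability vector on $\{0,\dots,s-1\}$. Its initial segment of length $r$ is $\nu|r$. We write $p_sg:=\sum_{r<s}p_s(r)g(r)$.

Let $L$ have a basis $\{y_\nu\}$ indexed by all histories. Let $X$ be the convex hull of this basis and $0$, and let $y_0:=y_\emptyset$. A history $\nu$ of length $t$ describes the points

$$x_{s-1}=\sum_{r<s}p_s(r)\,y_{\nu|r},\qquad1\le s\le t,$$

and is determined by them. The direction rule answers this sequence by $y_\nu$. It answers all other sequences by $0$. Thus a blind method generates a random history whose law does not depend on $f$.

Fix $\theta$ and $T$. A *valuation* attaches numbers $v_t(0),\dots,v_t(t)\le1$ to each history of length $t\le T$, as Borel functions of the history. Along a history, $v_s$ denotes the numbers attached to its initial segment of length $s$, and

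$$z_t:=\max(0,\,p_tv_{t-1}),\qquad1\le t\le T+1.$$

We require each step $1\le t\le T$ to be of one of two kinds:

- (I) $v_t(r)=v_{t-1}(r)$ for $r<t$, and $v_t(t)=\theta z_t$;
- (II) $v_t(r)\le v_{t-1}(r)$ for $r<t$, and $p_tv_t\le\theta z_t$.

These extend the two extremal cases in [6]. In (I) the good point of the segment is $y_t$, and in (II) it is very close to $x_{t-1}$. We allow the valuation to depend on finitely many coin tosses, independent of the method.

**Lemma 1.** *For every blind method and every valuation, $\Delta_t(\theta)\ge\mathbb Ez_{t+1}$ for $0\le t\le T$. The expectation is over the coins and the history of the method.*

*Proof:* Fix the coins and $0<\kappa<1$, and put $\beta:=\gamma\kappa$. For a history $\nu$ of length $t\le T$, define a linear function $\ell_\nu$ by $\ell_\nu(y_{\nu|r})=v_t(r)$ for $r\le t$, and $\ell_\nu=-1/\beta$ at all other basis vectors. Set

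$$f:=\max\big(0,\ \sup_\nu\ell_\nu-\kappa\big).$$

Then $f:X\to[0,1]$ is convex and $f(0)=0$. Along every history, $f(x_{s-1})\ge\max(0,z_s-\kappa)$ for $s\le T+1$. (At $x_{s-1}$ the supremum is attained at an initial segment of the history, so this value is measurable.)

We check (1) for a history $\mu$ of length $s$. If $s>T$, then $f(y_\mu)=0$. Otherwise put $y':=y_\mu$ in case (I), and $y':=(1-\beta)x_{s-1}+\beta y_\mu$ in case (II).

If $\mu$ is not an initial segment of $\nu$, then $\ell_\nu(y_\mu)=-1/\beta$, so $\ell_\nu(y')\le0$. If it is, then $\ell_\nu(y')\le\theta z_s+\beta$, because $v_t(r)$ does not increase with $t$. Hence

$$f(y')\le\max(0,\theta z_s-\theta\kappa)\le\theta f(x_{s-1}).$$

So each outcome of the coins gives a $\theta$-problem. Average over the outcomes and let $\kappa\to0$. ■

**Theorem 1.** *Let $0\le\theta<1$ and $T\ge1$. Then:*

(a) *every blind method satisfies $\Delta_T(\theta)\ge D_T(\theta)$;*

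(b) $1+\gamma^2T\le1/D_T(\theta)\le(1+\gamma\sqrt T)^2$.

*Proof:* (a) We use the best damping sequence as a sequence of probabilities. Put $v_0(0)=1$. At step $t$, with probability $A_t$ and independently of the past, set $v_t(t)=1$ and $v_t(r)=\theta v_{t-1}(r)$ for $r<t$. This is a step of kind (II). Otherwise make a step of kind (I). All values are non-negative.

Fix a history, and suppose that every $v_{t-1}(r)$ has mean $D_{t-1}$. Then so does $z_t$. The mean of $v_t(r)$ is $(1-\gamma A_t)D_{t-1}$ for $r<t$, and $A_t+(1-A_t)\theta D_{t-1}$ for $r=t$. By (3), both equal $D_t$. By induction, $z_{T+1}$ has mean $D_T$ for every history, and Lemma 1 applies.

(b) Eliminating $A_t$ from (3) gives

$$1/D_t=1/D_{t-1}+\gamma^2/(1-\theta^2D_{t-1}).$$

Write $1/D_t=1+\gamma^2t+\gamma s_t$. Then $s_0=0$ and

$$0\le s_t-s_{t-1}=\frac{\gamma\theta^2}{1/D_{t-1}-\theta^2}\le\frac1{1+s_{t-1}}.$$

Hence $s_t^2\le s_{t-1}^2+2$, and $0\le s_T\le\sqrt{2T}$. ■

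## 3. Convergence for all $\theta$ at once

Theorem 1 leaves open whether one blind method can be nearly optimal for all $\theta$. The next lemma restricts all $\theta$ near $1$ through a single function $u$. For a slowly varying damping sequence, one should think of $u(\tau)$ as the sum of those $\alpha_t$ which are less than $1/\tau$. The integral of that sum over $\tau>0$ is at most $T$.

**Lemma 2.** *Let $0<\delta\le1/10$. There are $\gamma_1>0$ and $C_1$, depending only on $\delta$, with the following property. For every blind method and every $T\ge1$ there is a measurable function $u\ge0$ with $\int_0^\infty u(\tau)\,d\tau\le(1+7\delta)T$ such that*

$$\Delta_T(\theta)\ge\frac{\exp(-\gamma(u(\tau)+C_1))}{1+(1+6\delta)\gamma\tau}\qquad\text{whenever }\gamma\le\gamma_1\text{ and }\tau\ge1/\delta.$$

*Proof:* We measure the length of the method's memory at each step, and use steps of kind (II) to stop its progress while this length is at most $\tau$. Such steps lower old values, which helps iterates with long memory. So we lower the values only at recent points which themselves came from short memory.

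Put $Q:=1/\delta$. Choose $0<\eta<1$ with

$$1+\eta\le(1+\delta)(1-\eta-\sqrt{2\eta}),\tag{4}$$

and put $m:=(Q+6)/(\delta^2\eta)$. Choose $0<\gamma_1<1$ such that, for $0\le x\le\gamma_1$,

$$1-x\ge e^{-(1+\delta)x},\qquad1-(1+\delta)x\ge e^{-(1+2\delta)x},\qquad e^{(Q+6)x}\le1+\eta.\tag{5}$$

Consider a history of length $T+1$. Every quantity with index $t$ below depends on it only through $p_1,\dots,p_t$.

*The function $u$.* Let $n(t):=\sum_rp_t(r)(t-r)\ge1$ be the mean age of the points used in $x_{t-1}$. Smooth it by setting $h(0):=0$ and $h(t):=(m\,p_th+n(t))/(m+1)$. Equivalently,

$$m(p_th-h(t))=h(t)-n(t).\tag{6}$$

For a function $g$, define $Sg(0):=0$ and $Sg(t):=g(t)+p_t(Sg)$. The operator $S$ is linear and preserves inequalities. We have $Sn(t)=t$, and $S(n-h)=mh$ by (6). Since $h(T+1)\ge1/(m+1)$,

$$Sh(T+1)=T+1-mh(T+1)\le T+\frac1{m+1}\le(1+\delta)T.$$

For $\tau>0$ put $\tau_1:=(1+\delta^2)\tau$, $\tau_2:=(1+2\delta^2)\tau$, and

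$$c_\tau(t):=\begin{cases}0&\text{if }h(t)\le\tau,\\2Q&\text{if }\tau<h(t)\le\tau_2,\\1+\delta&\text{if }h(t)>\tau_2.\end{cases}$$

The middle case occurs on an interval of $\tau$ of length at most $2\delta^2h(t)$. Hence $\int_0^\infty c_\tau(t)\,d\tau\le(1+5\delta)h(t)$.

Let $u(\tau)$ be the mean of $Sc_\tau(T+1)$ over the history of the method. It does not depend on $\theta$, and

$$\int_0^\infty u(\tau)\,d\tau\le(1+5\delta)(1+\delta)T\le(1+7\delta)T.$$

*The cost of lowering old values.* Now fix $\gamma\le\gamma_1$ and $\tau\ge Q$. Put

$$q:=Q/\tau\le1,\qquad\lambda:=(1+2\delta)q,\qquad K:=m\delta^2\tau,$$

so that $\lambda\tau=Q+2$. At step $t$ we shall lower values only on the set

$$I_t:=\{r<t:\ h(r)\le\tau_1,\ t-r\le K\}.$$

The accumulated effect on $x_{t-1}$ will be measured by

$$J_t:=\lambda\sum_{r:\,h(r)\le\tau_1}p_t(r)\min(t-r,K)\le\lambda n(t).$$

We compare $J_t$ with the change of a bounded potential. Put

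$$\psi(x):=\lambda m\big(\min(x,\tau_2)+\delta\min(x,\tau)\big),\qquad\Psi(t):=\psi(h(t)),$$

and $B_t:=J_t+p_t\Psi-\Psi(t)$. The function $\psi$ is concave, and $0\le\Psi\le2Qm$. We claim that

$$B_t\le\begin{cases}0&\text{if }h(t)>\tau_2,\\Q+4&\text{if }\tau<h(t)\le\tau_2,\\Q+4-(Q+6)(1-p_t(I_t))/\eta&\text{if }h(t)\le\tau.\end{cases}\tag{7}$$

In the first case $\Psi(t)$ is the maximum of $\psi$, and $\Psi(r)\le\Psi(t)-\lambda K$ whenever $h(r)\le\tau_1$. This gives $B_t\le0$.

In the second case $\psi(x)\le\Psi(t)+\lambda m(x-h(t))$ for all $x\ge0$. By (6), $p_t\Psi-\Psi(t)\le\lambda(h(t)-n(t))$. So $B_t\le\lambda\tau_2\le Q+4$.

In the third case we use $\psi(x)\le(1+\delta)\lambda mx$. This is an equality at $x=h(t)$, and its two sides differ by at least $\delta\lambda K$ when $x>\tau_1$. By (6),

$$B_t\le(1+\delta)\lambda h(t)-\delta\lambda\big(n(t)+Kp_t\{r:h(r)>\tau_1\}\big).$$

Since $n(t)\ge Kp_t\{r:t-r>K\}$, the last bracket is at least $K(1-p_t(I_t))$. Also $(1+\delta)\lambda\tau\le Q+4$ and $\delta\lambda K\ge m\delta^2=(Q+6)/\eta$. This proves (7).

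*The valuation.* Toss $T$ independent coins, each showing heads with probability $q$. The same coins serve for all histories. With the history fixed, let $W_t(r)$ and $Z_t$ be the means of $v_t(r)$ and $z_t$ over the coins. Put

$$a:=\frac1{1+(1+6\delta)\gamma\tau},\qquad G_t:=a\exp\big(-\gamma(Sc_\tau(t)+\Psi(t))\big)\le a.$$

We construct $v_t$ by induction so that

$$W_t(r)\ge G_r\exp\big(-\gamma\lambda\,\#\{s\le t:r\in I_s\}\big)\qquad\text{for }0\le r\le t.\tag{8}$$

Thus the means are positive, although the values $v_t(r)$ may be negative. Start with $v_0(0)=1$.

Suppose that (8) holds for $t-1$, and consider the geometric mean $\Gamma_t:=\exp(p_t\ln W_{t-1})$. The count in (8) is zero if $h(r)>\tau_1$, and is at most $\min(t-r,K)$ otherwise. Therefore

$$Z_t\ge p_tW_{t-1}\ge\Gamma_t\ge a\exp\big(-\gamma(p_t(Sc_\tau)+p_t\Psi+J_t)\big)=G_te^{\gamma(c_\tau(t)-B_t)}.\tag{9}$$

By (5), it follows that

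$$\theta Z_t\ge\frac{Z_t}{\Gamma_t}\,G_te^{\gamma(c_\tau(t)-B_t-1-\delta)}.\tag{10}$$

By (7), the exponent in (10) is always at least $-\gamma(Q+6)$. It is non-negative if $h(t)>\tau$ or $p_t(I_t)<1-\eta$.

Call step $t\le T$ *active* if

$$h(t)\le\tau,\qquad p_t(I_t)\ge1-\eta,\qquad Z_t\le(1+\eta)\Gamma_t.$$

These conditions do not depend on the outcome of the coins.

If step $t$ is not active, let it be of kind (I). The old values are unchanged, and $W_t(t)=\theta Z_t$. Either the exponent in (10) is non-negative, or $Z_t/\Gamma_t>1+\eta\ge e^{\gamma(Q+6)}$. In both cases $W_t(t)\ge G_t$, so (8) holds.

Suppose that step $t$ is active, and put $H_t:=\sum_{r\in I_t}p_t(r)W_{t-1}(r)$. The function $\xi:=W_{t-1}/\Gamma_t$ satisfies $p_t\ln\xi=0$ and $p_t\xi\le1+\eta$. The inequality $\max(0,1-\xi)^2\le2(\xi-1-\ln\xi)$ then gives $p_t\max(0,1-\xi)\le\sqrt{2\eta}$. Hence, by (4),

$$H_t\ge(1-\eta-\sqrt{2\eta})\,\Gamma_t\ge Z_t/(1+\delta).\tag{11}$$

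If coin $t$ shows tails, let the step be of kind (I). If it shows heads, set

$$v_t(t):=1,\qquad v_t(r):=v_{t-1}(r)-\gamma z_t\frac{W_{t-1}(r)}{H_t}\quad\text{for }r\in I_t,$$

and keep the other values. Then $p_tv_t=p_tv_{t-1}-\gamma z_t\le\theta z_t$, so this step is of kind (II).

Coin $t$ is independent of $z_t$. For $r\in I_t$, (11) and (5) give

$$W_t(r)=W_{t-1}(r)(1-\gamma qZ_t/H_t)\ge W_{t-1}(r)e^{-\gamma\lambda}.$$

For the new point, $W_t(t)=q+(1-q)\theta Z_t$. By (10) and $G_t\le a$,

$$\frac{W_t(t)}{G_t}\ge\frac qa+(1-q)e^{-\gamma(Q+6)}\ge1+q\Big(\frac1a-1\Big)-\gamma(Q+6)=1.$$

This completes the induction.

Finally, (9) and (7) with $t=T+1$ give

$$Z_{T+1}\ge a\exp\big(-\gamma(Sc_\tau(T+1)+C_1)\big),\qquad C_1:=2Qm+Q+4.$$

Average over the history of the method, and apply Jensen's inequality and Lemma 1. ■

Let $b$ be a positive function on a set $\Theta\subset[0,1)$, regarded as a list of target errors. Define

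$$\Omega(b):=\{(\tau,w)\in(0,\infty)^2:\ (1+\gamma\tau)e^{\gamma w}b(\theta)<1\text{ for some }\theta\in\Theta\}.$$

This set is open. Denote its area by $|\Omega(b)|$.

**Theorem 2.** *For every $\varepsilon>0$ there are $\theta_0<1$ and $C$, depending only on $\varepsilon$, such that the following holds for all $T\ge1$:*

(a) *if $|\Omega(b)|\le T$, then some non-increasing damping sequence satisfies $d_T(\theta)\le(1+2\gamma)b(\theta)$ for all $\theta\in\Theta$;*

(b) *for every blind method, the function $b=(1+\varepsilon)\Delta_T$ on $\Theta=[\theta_0,1)$ satisfies $|\Omega(b)|\le T$;*

(c) *for every blind method there is a non-increasing damping sequence $\alpha_1,\dots,\alpha_T$ such that*

$$d_T(\theta)\le\big(1+\varepsilon+C(1-\theta)\big)\Delta_T(\theta)\qquad\text{for all }0\le\theta<1.$$

*Proof:* (a) For $0<\alpha\le1/2$ put

$$k(\alpha):=\frac1{1+\gamma(1/\alpha-2)}\le\min\Big(1,\frac\alpha{\gamma(1-\alpha)}\Big).$$

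Both expressions in (2) are non-decreasing in $d_{t-1}$, and the first is at least the second when $d_{t-1}\ge k(\alpha_t)$. So $d_t\le(1-\gamma\alpha_t)\max(d_{t-1},k(\alpha_t))$. Thus every damping sequence in $(0,1/2]$ satisfies

$$d_T\le\max\Big(e^{-\gamma(\alpha_1+\dots+\alpha_T)},\ \max_{1\le t\le T}k(\alpha_t)e^{-\gamma(\alpha_t+\dots+\alpha_T)}\Big).\tag{12}$$

The section of $\Omega(b)$ at height $w$ is an interval $0<\tau<\phi(w)$, possibly empty. The function $\phi\ge0$ is non-increasing, with integral at most $T$. For $0\le j\le T$, define $w_j$ by

$$\int_0^{w_j}\max(\phi(w),2)\,dw=j.$$

The differences $a_j:=w_j-w_{j-1}$ are non-decreasing, and $1/a_j\ge\max(\phi(w_j),2)$. So $(1/a_j,w_j)\notin\Omega(b)$. Also $(2,w_T)\notin\Omega(b)$. Otherwise $\phi>2$ on an interval $(0,w')$ with $w'>w_T$, and the area would exceed $T$.

Set $\alpha_t:=a_{T+1-t}$. For $\theta\in\Theta$, the terms of (12) satisfy

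$$e^{-\gamma w_T}\le(1+2\gamma)b(\theta),\qquad k(a_j)e^{-\gamma w_j}\le k(a_j)(1+\gamma/a_j)b(\theta)\le(1+2\gamma)b(\theta).$$

(b) Choose $\delta\le1/10$ so that $\rho:=1+7\delta$ satisfies $\rho^2<1+\varepsilon$. Then choose $0<\gamma_0\le\gamma_1$ with $\rho^2e^{\gamma_0(C_1+1/\delta)}\le1+\varepsilon$, and put $\theta_0:=1-\gamma_0$.

For $\tau>0$, apply Lemma 2 at the point $1/\delta+\rho\tau$. Its denominator is then at most $\rho^2e^{\gamma/\delta}(1+\gamma\tau)$. Hence

$$(1+\gamma\tau)e^{\gamma u(1/\delta+\rho\tau)}b(\theta)\ge1\qquad\text{for all }\theta\ge\theta_0.$$

So $\Omega(b)$ lies under the graph $w=u(1/\delta+\rho\tau)$. The area under this graph is at most $T$.

(c) Let $(1+\varepsilon')^2=1+\varepsilon$. Take $\theta_0=1-\gamma_0$ and $b$ from (b), applied with $\varepsilon'$. Extend $b$ to $\theta<\theta_0$ by the constant $M/T$, where $M:=1/(\varepsilon'\gamma_0^2)$. The points added to $\Omega(b)$ satisfy $\gamma_0\tau e^{\gamma_0w}<T/M$, so their area is at most $\varepsilon'T$.

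For $\rho\ge1$, if $(\tau,w)\in\Omega(\rho b)$ then $(\rho\tau,w)\in\Omega(b)$. Thus $|\Omega(\rho b)|\le|\Omega(b)|/\rho$, and (a) applies to $(1+\varepsilon')b$.

For $\theta\ge\theta_0$ we obtain $d_T\le(1+2\gamma)(1+\varepsilon)\Delta_T$. For $\theta<\theta_0$ we obtain

$$d_T\le3(1+\varepsilon')M/T\le6(1+\varepsilon')M\Delta_T,$$

because $\Delta_T(\theta)\ge\Delta_T(0)\ge D_T(0)=1/(T+1)$. Since $\gamma>\gamma_0$ in this range, both bounds have the required form. ■

**Remark.** We do not know whether the factor in (c) can be replaced by $1$. Also, the space in Lemma 1 is infinite-dimensional, so the lower bounds say nothing about methods which exploit a fixed finite dimension.

## 4. The best damping sequence when $\theta$ is unknown

The loss of a blind method against a user who knows $\theta$ is

$$R_t:=\sup_{0\le\theta<1}\Delta_t(\theta)/D_t(\theta).$$

By Theorem 1(b) and $\Delta_t\le1$,

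$$\gamma^2t\Delta_t\le\Delta_t/D_t\le\big(1+\sqrt{\gamma^2t\Delta_t}\big)^2.\tag{13}$$

We first let the method depend on the number $T$ of steps.

**Theorem 3.** *As $T\to\infty$:*

(a) *$R_T\ge(1-o(1))\dfrac{\ln T}{2e}$, uniformly over all blind methods;*

(b) *$R_T=(1+o(1))\dfrac{\ln T}{2e}$ for the geometric damping sequence*

$$\alpha_t=\frac{(\ln T)^{3/4}}{2\sqrt T}\,T^{-t/(2T)},\qquad1\le t\le T.$$

*Proof:* (a) We may assume $R_T\le\ln T$. Fix $\varepsilon>0$, and take $b$ and $\theta_0=1-\gamma_0$ from Theorem 2(b). Put $K:=T/(e(1+\varepsilon)R_T)$. Then $\ln K\sim\ln T$, and $b(\theta)\le1/(eK\gamma^2)$ by (13).

For $1/\gamma_0\le w\le\sqrt K$, the choice $\gamma=1/w$ shows that $(\tau,w)\in\Omega(b)$ whenever $0<\tau<K/w-w$. Therefore

$$T\ge\int_{1/\gamma_0}^{\sqrt K}\Big(\frac Kw-w\Big)dw\ge K\Big(\ln(\gamma_0\sqrt K)-\frac12\Big).$$

So $e(1+\varepsilon)R_T\ge(1/2-o(1))\ln T$, and $\varepsilon$ is arbitrary.

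(b) Put $\lambda:=(\ln T)/(2T)$ and $c:=(\ln T)^{-1/4}$. Then $\alpha_t=c\lambda e^{\lambda(T-t)}$, and $\alpha_1\to0$. The sum $w:=\alpha_t+\dots+\alpha_T$ is at least $c(e^{\lambda(T-t)}-1)$, so $\alpha_t\le\lambda(w+c)$. Uniformly in $t$ and $\gamma$,

$$\gamma^2Tk(\alpha_t)e^{-\gamma w}\le\frac{\lambda T}{1-\alpha_1}\gamma(w+c)e^{-\gamma w}\le\frac{\lambda T}{1-\alpha_1}\Big(\frac1e+c\Big)=(1+o(1))\frac{\ln T}{2e}.$$

For $t=1$ we have $w\ge(1-o(1))c\sqrt T$, hence $\gamma^2Te^{-\gamma w}\le T/w^2=O(\sqrt{\ln T})$. Now apply (12), (13) and (a). ■

The sequence $\{A_t\}$ does not depend on $T$. This property is much more expensive when $\theta$ is unknown.

**Theorem 4.** *Put $c:=(2/(3e))^{2/3}=0.39\ldots$ For every blind method defined for all $t$:*

(a) *$\Delta_T(\theta)\ge\theta^{\,\Delta_1(0)+\dots+\Delta_T(0)}$ for all $T\ge1$ and $0<\theta<1$;*

(b) *$\limsup_{T\to\infty}R_T/T^{1/3}\ge c$, with equality for the damping sequence $\alpha_t=ct^{-2/3}$.*

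*Proof:* (a) Along a history put $N(0):=0$, $N(t):=1+p_tN$ and $M_t:=\max_{r\le t}N(r)$.

The numbers $v_t(r):=1+N(r)-M_t$ are at most $1$, do not increase with $t$, and satisfy $p_tv_t=N(t)-M_t\le0$. So they form a valuation for $\theta=0$, with all steps of kind (II). Here $z_t=M_t-M_{t-1}$ and $M_1=1$. By Lemma 1,

$$\Delta_1(0)+\dots+\Delta_T(0)\ge\mathbb EM_{T+1}-1\ge\mathbb EN(T+1)-1.$$

For the given $\theta$, take instead $v_0(0)=1$ and all steps of kind (I). Induction and Jensen's inequality give $v_t(r)\ge\theta^{N(r)}$ and $z_{T+1}\ge\theta^{N(T+1)-1}$. Hence $\Delta_T(\theta)\ge\theta^{\mathbb EN(T+1)-1}$. The law of the history is the same in both constructions, so (a) follows.

(b) Suppose that $R_t\le c't^{1/3}$ for all large $t$. Since $D_t(0)=1/(t+1)$, the exponent in (a) is at most $(3c'+o(1))T^{1/3}$. For $\gamma=2/(3c'T^{1/3})$ we get $\Delta_T(\theta)\ge e^{-2}-o(1)$. By (13), $c'\ge4/(9e^2c'^2)$, that is, $c'\ge c$.

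Now let $\alpha_t=ct^{-2/3}$, and fix $0<\delta<1/2$. With $x:=(t/T)^{1/3}$, we have $\alpha_t+\dots+\alpha_T\ge3c(1-x)T^{1/3}$. We multiply the terms of (12) by $\gamma^2T$ and bound them uniformly in $\gamma$, for large $T$.

Since $\gamma^2e^{-\gamma w}\le4/(ew)^2$, the first term and the terms with $x\le\delta$ give at most

$$\frac{4T}{9e^2c^2(1-\delta)^2T^{2/3}}=\frac{cT^{1/3}}{(1-\delta)^2}.$$

A term with $x>\delta$ gives at most

$$(1+o(1))\,cT^{1/3}x^{-2}\,\gamma e^{-3c\gamma(1-x)T^{1/3}}.$$

This is bounded in $T$ when $x\le1-\delta$. It is at most $(1+o(1))cT^{1/3}/(1-\delta)^2$ when $x>1-\delta$. Apply (13) and let $\delta\to0$. ■

**Remark.** In Theorem 4 the point which is judged is also the point where the next direction is requested. If a different point may be reported, one can run the sequences of Theorem 3 with doubling lengths and report the end of the last completed run. By Theorem 1(b), the loss at time $t$ is then $O(\ln t)$.

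**Example.** For damping sequences, one function of two variables already gives the worst case, for all $\theta$ and all finite $T$. (The convex examples in [6] have dimension $T+1$.) Put $\varphi(\xi):=\sqrt{\ln\xi}$ and

$$X:=\{(\xi,\zeta):\xi\ge1,\ \zeta\le\varphi(\xi)+1\},\qquad f(\xi,\zeta):=\max(0,\zeta-\varphi(\xi)).$$

Take $\beta>0$ with $4\beta T<\min_{t\le T}d_t$. Choose $\xi_0$ so that $\varphi(\xi/\beta)\le\varphi(\xi)+\beta$ for all $\xi\ge\xi_0$, and start at $(\xi_0,\varphi(\xi_0)+1)$. At a point $x=(\xi,\zeta)$ with $\xi\ge\xi_0$ and $f(x)=d>0$, two directions are available.

The point $y=(\xi,\zeta-\gamma d)$ has $f(y)=\theta d$. A step $\alpha$ towards it gives the value $(1-\gamma\alpha)d$.

Alternatively, define $\xi'$ by $\varphi(\beta\xi')=\varphi(\xi)+\gamma d+3\beta$, and let $y=(\xi',\varphi(\xi')+1)$. Then $\varphi(\xi')\le\varphi(\xi)+\gamma d+4\beta\le\varphi(\xi)+2$. The point $(1-\beta)x+\beta y$ has first coordinate at least $\beta\xi'$ and second coordinate at most $\varphi(\xi)+d+3\beta$, so (1) holds. A step $\alpha$ gives a point with first coordinate in $[\xi,\xi']$, and so a value at least $\theta(1-\alpha)d+\alpha-4\beta$.

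Taking the larger value at each step, we get $f(x_t)\ge d_t-4\beta t$ by (2). On all other sequences let the direction rule return a minimizer. Since $\beta$ is arbitrarily small, $\Delta_t=d_t$. Thus, for damping sequences, the losses in Theorems 3 and 4 are already forced by this one function in the plane.
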